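# Adaptive Iterative Regularization of Hammerstein Type Equations with Monotone Nonlinear Part under Countable Families of Source Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $KF(x)=y$, where $K$ is a bounded linear operator and $F$ is monotone, continuous and bounded on bounded sets. Both parts may be ill-posed. The error estimate of George and Kunhanandan (2010) needs a condition on $F'$ and an initial guess which is already as accurate as the estimate. We give a derivative-free method which needs neither. Suppose that the source functions of the two parts belong to prescribed countable families. Then, without knowing either function, the method attains the order of the a priori parameter choice at each fixed solution. For concave source functions this order is in general best possible.

Counterexamples explain the restrictions. For Hölder smoothness, the estimate can in general be made uniform in the solution only over totally ordered sets of exponents, and no method attains the exact order for all real exponents. If the smoothness of $F(\hat x)$ is unrestricted, there may be no convergent method at all.

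**Mathematics Subject Classification:** 65J20, 65J15, 47J06

**Keywords:** Hammerstein type equation, monotone operator, adaptive regularization, lower bounds

## 1 Introduction

This paper is concerned with the stable solution of
$$KF(x)=y, \tag{1}$$
where $X,Y$ are real separable Hilbert spaces, $K:X\to Y$ is a bounded linear operator and $F:D(F)\subset X\to X$ is monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$. A solution $\hat x$ is to be recovered from $\delta$ and data $y^\delta$ with
$$\|y-y^\delta\|\le\delta . \tag{2}$$
The product $KF$ is in general not monotone. To make use of monotonicity one solves $Kz=y$ first and $F(x)=z$ afterwards.

In [6], George and Kunhanandan apply Tikhonov regularization to the first equation, with a parameter $\alpha_k$ given by the balancing principle [11]. They then solve $F(x)+(x-x_0)=z^\delta_{\alpha_k}$ by Newton's method. Their main result [6, Theorem 5.3] is the error bound
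$$O(\psi^{-1}(\delta)),\qquad \psi(\lambda):=\lambda\sqrt{\varphi^{-1}(\lambda)} .$$
It assumes a source condition $F(\hat x)=\varphi(K^*K)v$, a range condition on $F'$, and
$$\|x_0-\hat x\|\le c\,\delta/\sqrt{\alpha_k}. \tag{3}$$
The right side of (3) is itself $O(\psi^{-1}(\delta))$. So $x_0$ has to approach $\hat x$ at the rate to be proved, and the theorem does not apply to a fixed $x_0\neq\hat x$. Later work treats dynamical system methods [14], other Newton type iterations [13] and Hilbert scales [15], again with one parameter chosen by balancing.

For fixed $x_0$ the second equation needs a parameter of its own. Lavrentiev's method for that equation is well understood when the noise level is known [1, 9, 12, 16], and this includes the balancing principle [9, Theorem 5]. Here, however, its noise level is the error of the first step, which depends on the unknown function $\varphi$. Brandt and Horn [2] recently met the same obstacle for products of two simultaneously diagonalizable linear operators. With one smoothness index $\nu$, their two-step method has order $\delta^{\nu^2/(\nu+1)^2}$ for an a priori choice. For their a posteriori rule they prove the weaker order $\delta^{(\nu-1)/(\nu+1)}$, $\nu>1$.

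We show that the a priori order can be attained from the data. Let $\chi$ bound the approximation error of the second step, as $\varphi$ does for the first, and put $\vartheta(\lambda):=\lambda\chi^{-1}(\lambda)$. Fix any two countable families of source functions, for instance all those built from rational powers and logarithms. Our main result, Theorem 5.1, gives a single method with
$$\|x^\delta-\hat x\|=O\big(\vartheta^{-1}(\psi^{-1}(\delta))\big) \tag{4}$$
at every fixed $\hat x$, for every pair $(\varphi,\chi)$ from these families which describes $\hat x$. It uses no derivative of $F$ and no bound on $\|x_0-\hat x\|$. To our knowledge, adaptation to two independent source functions has not been obtained before for (1).

The order (4) is slower than $\psi^{-1}(\delta)$, but no method avoids this loss in general once (3) is dropped (Theorem 6.2). In the setting of [6], one additional test retains the bound $O(\psi^{-1}(\delta))$ (Remark 5.3).

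Several ideas are borrowed. Comparing regularized solutions goes back to Lepskii [10], and working with balls that should contain the solution is close to [8]. We test a list of hypotheses in a fixed order, so that each false one is eventually discarded. This is the principle of identification by enumeration [7]. In statistics, the gap between bounds at a fixed function and uniform bounds is known from [3], and two-point bounds between different classes from [5].

Section 2 contains the assumptions and the a priori estimate. Section 3 treats the inner iteration and Section 4 the adaptive rule. The error bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists the steps of the algorithm.

## 2 Preparatory Results

**Assumption 2.1** *A closed convex set $C\subset D(F)$ containing $x_0$ and $\hat x$ is given. On $C$ the operator $F$ is monotone, continuous and bounded on bounded sets.*

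The choice $C=X$ is allowed. Put $\hat z:=F(\hat x)$. The next assumption specifies which solution is sought. It holds automatically if $K$ is injective and $F$ is strictly monotone.

**Assumption 2.2** *We have $\hat z\perp N(K)$, and $\hat x$ is the point nearest to $x_0$ among all $x\in C$ with $\langle F(x)-\hat z,u-x\rangle\ge0$ for all $u\in C$.*

Let $R_\alpha:Y\to X$ be linear operators with $\|R_\alpha\|\le1/\sqrt\alpha$ and $R_\alpha Kz\to z$ as $\alpha\to0$ for $z\perp N(K)$. Examples are Tikhonov's method $R_\alpha=(K^*K+\alpha I)^{-1}K^*$ and the spectral cut-off of $K^*K$ at $\alpha$.

For $\beta>0$ and $z\in X$ there is exactly one $x=J_\beta(z)\in C$ with
$$\langle F(x)+\beta(x-x_0)-z,\;u-x\rangle\ge0\qquad\forall u\in C, \tag{5}$$
and
$$\|J_\beta(z)-J_\beta(z')\|\le\|z-z'\|/\beta . \tag{6}$$
Moreover, $J_\beta(\hat z)$ converges as $\beta\to0$ to the nearest point described in Assumption 2.2. For these facts see [12, Theorems 2.2 and 3.2, and Section 5]. At an interior point of $C$, (5) is Lavrentiev's equation $F(x)+\beta(x-x_0)=z$. We write
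$$z_\alpha:=R_\alpha y,\qquad z_\alpha^\delta:=R_\alpha y^\delta,\qquad x_\beta:=J_\beta(\hat z),\qquad x_{\alpha,\beta}:=J_\beta(z_\alpha).$$
Assumption 2.2 is used only through
$$z_\alpha\to\hat z\quad(\alpha\to0),\qquad x_\beta\to\hat x\quad(\beta\to0). \tag{7}$$

A *source function* is a continuous, strictly increasing function on $[0,\infty)$ which vanishes at $0$. We say that $\hat x$ has *smoothness $(\varphi,\chi)$* if, as $\alpha,\beta\to0$,
$$\|z_\alpha-\hat z\|=O(\varphi(\alpha)),\qquad \|x_\beta-\hat x\|=O(\chi(\beta)). \tag{8}$$

**REMARK 2.3** The usual source conditions imply (8). If $\hat z=\varphi(K^*K)v$, the first bound holds for the cut-off. It holds for Tikhonov's method under the qualification condition of [6, Assumption 2.3], in particular for concave $\varphi$.

For the second bound, let $\hat x$ be interior to $C$ and put $A=F'(\hat x)$. Suppose, as in [6, Assumption 2.2], that near $\hat x$
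$$[F'(x)-F'(u)]h=F'(u)\Phi(x,u,h),\qquad \|\Phi(x,u,h)\|\le k_0\|h\|\|x-u\| .$$
For small $\beta$ the error $e=x_\beta-\hat x$ satisfies
$$(A+\beta I)e=\beta(x_0-\hat x)-\int_0^1[F'(\hat x+\theta e)-A]e\,d\theta .$$
Since $\|(A+\beta I)^{-1}A\|\le1$, we get
$$\|e\|\le\beta\|(A+\beta I)^{-1}(x_0-\hat x)\|+\tfrac{k_0}{2}\|e\|^2,$$
and by (7) the last term is at most $\|e\|/2$ for small $\beta$. So $x_0-\hat x=A^\nu w$ with $0<\nu\le1$ gives $\chi(\beta)=\beta^\nu$ (cf. [16] and [1, (3.9), (3.10)]). The variational source conditions of [9] give bounds of the form (8) without derivatives.

### 2.1 A priori choice of the parameters

With $\psi$ and $\vartheta$ as in Section 1, put
$$\varepsilon:=\psi^{-1}(\delta),\qquad \omega=\omega(\delta):=\vartheta^{-1}(\varepsilon),\qquad \alpha_\delta:=\varphi^{-1}(\varepsilon),\qquad\beta_\delta:=\chi^{-1}(\omega).$$
These numbers tend to $0$ with $\delta$. We always take $\delta\le1$ so small that they are defined and $\alpha_\delta,\beta_\delta\le1$. They satisfy
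$$\varphi(\alpha_\delta)=\frac{\delta}{\sqrt{\alpha_\delta}}=\varepsilon,\qquad \chi(\beta_\delta)=\frac{\varepsilon}{\beta_\delta}=\omega . \tag{9}$$
We use the grids
$$\Gamma:=\{(4^{-i},2^{-j}):i,j=0,1,\dots\},\qquad \Gamma_\delta:=\{(\alpha,\beta)\in\Gamma:\beta\sqrt\alpha\ge\delta\}.$$

**LEMMA 2.4** *If $\omega(\delta)\le1/4$, there is $(\alpha,\beta)\in\Gamma_\delta$ such that, for all $m>0$,*
$$m\chi(\beta)+\frac{m\varphi(\alpha)+2\delta/\sqrt\alpha}{\beta}\le(3m+8)\,\omega(\delta).$$

**Proof.** Take the point of $\Gamma$ with $\alpha_\delta/4<\alpha\le\alpha_\delta$ and $\beta_\delta/2<\beta\le\beta_\delta$. By (9) we have $\chi(\beta)\le\omega$, $\varphi(\alpha)/\beta\le2\omega$ and $\delta/(\beta\sqrt\alpha)\le4\omega\le1$. ∎

We parametrize Hölder smoothness by $(s,t)\in\Delta:=(0,1)\times(0,\frac12]$ and set
$$\varphi_s(\alpha):=\alpha^{s/(2-2s)},\qquad\chi_t(\beta):=\beta^{t/(1-t)} .$$
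Then $\varepsilon=\delta^s$ and $\omega=\delta^{st}$ for all $\delta\le1$. The functions $\alpha^\mu$ and $\beta^\nu$ correspond to $s=2\mu/(2\mu+1)$ and $t=\nu/(\nu+1)$.

## 3 Global Convergence of the Iteration

Fix $(\alpha,\beta)\in\Gamma$ and let
$$G(u):=F(u)+\beta(u-x_0)-z_\alpha^\delta .$$
Let $\Pi$ be the projection onto $C$ followed by the projection onto the closed ball with centre $x_0$ and radius $\rho:=\|G(x_0)\|/\beta$. Since $C$ is convex and contains $x_0$, the values of $\Pi$ lie in $C$. We use a projected form of Bruck's iteration [4]:
$$u_0=x_0,\qquad u_{n+1}=\Pi\Big(u_n-\frac{G(u_n)}{\beta(n+2)}\Big). \tag{10}$$

**THEOREM 3.1** *Under Assumption 2.1 the sequence $(G(u_n))$ is bounded, and for $n\ge1$*
$$\|u_n-J_\beta(z^\delta_\alpha)\|^2\le\frac{1}{\beta^2n(n+1)}\sum_{k<n}\|G(u_k)\|^2 . \tag{11}$$

**Proof.** The iterates lie in a bounded subset of $C$, so $(G(u_n))$ is bounded. Put $x^*=J_\beta(z_\alpha^\delta)$. By (5) and monotonicity,
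$$\langle G(u),u-x^*\rangle\ge\langle G(u)-G(x^*),u-x^*\rangle\ge\beta\|u-x^*\|^2\qquad\forall u\in C.$$
Taking $u=x_0$ gives $\|x_0-x^*\|\le\rho$. Thus the nonexpansive map $\Pi$ fixes $x^*$, and $d_n:=\|u_n-x^*\|$ satisfies
$$d_{n+1}^2\le\frac{n}{n+2}\,d_n^2+\frac{\|G(u_n)\|^2}{\beta^2(n+2)^2}.$$
It follows that $(n+1)(n+2)d_{n+1}^2\le n(n+1)d_n^2+\beta^{-2}\|G(u_n)\|^2$. Summation gives (11). ∎

### 3.1 Stopping index

Let
$$n_*:=\min\Big\{n\ge1:\ \sum_{k<n}\|G(u_k)\|^2\le n(n+1)\frac{\delta^2}{\alpha}\Big\},\qquad x^\delta_{\alpha,\beta}:=u_{n_*}. \tag{12}$$
The index is finite because the sum is $O(n)$. From (11), (6) and $\|z^\delta_\alpha-z_\alpha\|\le\delta/\sqrt\alpha$ we obtain
$$\|x^\delta_{\alpha,\beta}-x_{\alpha,\beta}\|\le\frac{2\delta}{\beta\sqrt\alpha}. \tag{13}$$
Only (13) is used below. Any faster solver which guarantees this accuracy may replace (10).

## 4 An Adaptive Rule for Both Parameters

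A *candidate* is a pair $(p,q)$ of positive functions on $(0,1]$ such that $p(\alpha)\to0$ as $\alpha\to0$ and $q$ is nondecreasing. It represents a guess at the two errors in (8). We call it *valid* if
$$\|x_{\alpha,\beta}-x_{\alpha',\beta'}\|\le q(\beta)+\frac{p(\alpha)}{\beta}+\frac{p(\alpha')}{\beta'} \tag{14}$$
for all $(\alpha,\beta),(\alpha',\beta')\in\Gamma$ with $\beta'\le\beta$. Validity does not depend on $\delta$ or $y^\delta$.

Put $p^\delta(\alpha):=p(\alpha)+2\delta/\sqrt\alpha$. The candidate is *accepted* if the computable inequality
$$\|x^\delta_{\alpha,\beta}-x^\delta_{\alpha',\beta'}\|\le q(\beta)+\frac{p^\delta(\alpha)}{\beta}+\frac{p^\delta(\alpha')}{\beta'} \tag{15}$$
holds for all $(\alpha,\beta),(\alpha',\beta')\in\Gamma_\delta$ with $\beta'\le\beta$. Otherwise it is *rejected*. The *ball* of the candidate is the closed ball of radius
$$r(\delta):=\min_{(\alpha,\beta)\in\Gamma_\delta}\Big(q(\beta)+\frac{p^\delta(\alpha)}{\beta}\Big) \tag{16}$$
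centred at $x^\delta_{\alpha,\beta}$, where $(\alpha,\beta)$ is a minimizer in (16).

**LEMMA 4.1** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $\|z_\alpha-\hat z\|\le p(\alpha)$ and $2\|x_\beta-\hat x\|\le q(\beta)$ on $\Gamma$, then the candidate $(p,q)$ is valid.*

*(b) For all $\delta\le1$ and all $y^\delta$ with (2), a valid candidate is accepted and its ball contains $\hat x$.*

*(c) A candidate which is not valid is rejected for all sufficiently small $\delta$ and all $y^\delta$ with (2).*

**Proof.** (a) By (6), $\|x_{\alpha,\beta}-x_\beta\|\le p(\alpha)/\beta$. For $\beta'\le\beta$ we have $\|x_\beta-x_{\beta'}\|\le\frac12(q(\beta)+q(\beta'))\le q(\beta)$. The triangle inequality gives (14).

(b) Inequality (15) follows from (14) and (13). In (14) let first $\alpha'\to0$ and then $\beta'\to0$. By (6), (7) and $p(\alpha')\to0$,
$$\|x_{\alpha,\beta}-\hat x\|\le q(\beta)+p(\alpha)/\beta .$$
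With (13) this gives $\|x^\delta_{\alpha,\beta}-\hat x\|\le q(\beta)+p^\delta(\alpha)/\beta$ on $\Gamma_\delta$.

(c) There are two points of $\Gamma$ at which the left side of (14) exceeds the right side by some $g>0$. Both belong to $\Gamma_\delta$ for small $\delta$. In passing from (14) to (15), each side changes by at most
$$\frac{2\delta}{\beta\sqrt\alpha}+\frac{2\delta}{\beta'\sqrt{\alpha'}} .$$
Once this is less than $g/2$, (15) fails. ∎

Consider a list of $N$ candidates, with radii $r_1(\delta),\dots,r_N(\delta)$. Let $P_n$ be the projection onto the ball of the $n$-th candidate if it is accepted, and the identity if it is rejected. Define
$$x^\delta:=P_1P_2\cdots P_N\,x_0 . \tag{17}$$
The first candidates of the list act last. They therefore correct any error caused by a later candidate which was wrongly accepted.

**LEMMA 4.2** *Let Assumptions 2.1 and 2.2 hold. Suppose that the $k$-th candidate is valid and that each earlier one is valid or rejected. Then $\|x^\delta-\hat x\|\le2r_k(\delta)$.*

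**Proof.** By Lemma 4.1(b), both $P_k\cdots P_Nx_0$ and $\hat x$ lie in the $k$-th ball, so their distance is at most $2r_k(\delta)$. The maps $P_1,\dots,P_{k-1}$ are nonexpansive and fix $\hat x$. ∎

## 5 Error Bounds Under Source Conditions

Let $\mathcal P$ and $\mathcal Q$ be nonempty countable families of source functions. Arrange all the candidates
$$(m\varphi,\;m\chi)\quad\text{and}\quad\big(m\varphi,\;\beta\mapsto 1/l+m\beta\big),\qquad \varphi\in\mathcal P,\ \chi\in\mathcal Q,\ l,m=1,2,\dots, \tag{18}$$
in one sequence, in any order which does not depend on $\delta$. Let $x^\delta$ be given by (17) for the first $N=\lceil\log_2(1/\delta)\rceil$ members of this sequence.

**THEOREM 5.1** *Let Assumptions 2.1 and 2.2 hold, with $x_0$ and $\hat x$ fixed.*

*(i) If $\|z_\alpha-\hat z\|=O(\varphi(\alpha))$ for some $\varphi\in\mathcal P$, then $x^\delta\to\hat x$ as $\delta\to0$, uniformly over the data satisfying (2).*

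*(ii) Let $\hat x$ have smoothness $(\varphi,\chi)\in\mathcal P\times\mathcal Q$, and let $m\ge1$ be an integer with $\|z_\alpha-\hat z\|\le m\varphi(\alpha)$ and $2\|x_\beta-\hat x\|\le m\chi(\beta)$ on $\Gamma$. Then there is $\delta_0>0$, which may depend on $\hat x$, such that*
$$\|x^\delta-\hat x\|\le(6m+16)\,\vartheta^{-1}(\psi^{-1}(\delta))$$
*for all $\delta\le\delta_0$ and all $y^\delta$ with (2).*

**Proof.** Suppose that the $k$-th member of the sequence is valid. Only finitely many candidates precede it. By Lemma 4.1(c), those which are not valid are all rejected for small $\delta$. Also $N\ge k$ for small $\delta$. Hence Lemma 4.2 gives
$$\|x^\delta-\hat x\|\le2r_k(\delta)\quad\text{for all small }\delta\text{ and all }y^\delta\text{ with (2)}. \tag{19}$$

In case (ii), an integer $m$ as stated exists by (8). The candidate $(m\varphi,m\chi)$ is valid by Lemma 4.1(a). For small $\delta$ its radius is at most $(3m+8)\omega(\delta)$, by Lemma 2.4. So (19) proves (ii).

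In case (i), fix $l$. By (7), $2\|x_\beta-\hat x\|\le1/l$ for all but finitely many grid values of $\beta$. So, by Lemma 4.1(a), the candidate $(m\varphi,\,1/l+m\beta)$ is valid for some large $m$. Lemma 2.4 with $\chi(\beta)=\beta$ shows that its radius is at most $1/l+o(1)$. By (19) the error is at most $2/l+o(1)$. Since $l$ is arbitrary, (i) follows. ∎

The element $x^\delta$ does not depend on $\varphi$, $\chi$ or $m$. Thus (ii) holds for every pair in $\mathcal P\times\mathcal Q$ which describes $\hat x$.

**COROLLARY 5.2** *Let $\mathcal P$ and $\mathcal Q$ contain $\varphi_s$ and $\chi_t$ for all rational $(s,t)\in\Delta$. Let Assumptions 2.1 and 2.2 hold, and let $\hat x$ have smoothness $(\varphi_s,\chi_t)$ for some $(s,t)\in\Delta$. Then $\|x^\delta-\hat x\|=O(\delta^r)$ for every $r<st$. If $s$ and $t$ are rational, this holds also for $r=st$.*

**Proof.** Apply Theorem 5.1(ii) with rational $s'\le s$ and $t'\le t$. ∎

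For example, suppose in the setting of Remark 2.3 that $F(\hat x)\in R((K^*K)^\mu)$ and $x_0-\hat x\in R(F'(\hat x)^\nu)$, with unknown rational $\mu,\nu\in(0,1]$. Then
$$\|x^\delta-\hat x\|=O\Big(\delta^{\frac{2\mu}{2\mu+1}\cdot\frac{\nu}{\nu+1}}\Big).$$
With the cut-off, every rational $\mu>0$ is allowed.

**REMARK 5.3** The bound of [6] can be retained by a preliminary test. Compute the parameter $\alpha_k$ of [6], put $\kappa:=\delta/\sqrt{\alpha_k}$, and return $x_0$ if
$$\|KF(x_0)-y^\delta\|\le\delta+\sqrt\kappa .$$
Under the source condition of [6] one has $\kappa=O(\psi^{-1}(\delta))$, by [6, Section 5]. If $F$ is differentiable at $\hat x$ and $x_0$ varies with $\delta$ according to (3), then $\|KF(x_0)-y\|=O(\kappa)$. The test then succeeds for small $\delta$, and the error is $O(\psi^{-1}(\delta))$. If instead $x_0$ is fixed and does not solve (1), the test fails for small $\delta$ and Theorem 5.1 is unaffected.

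**REMARK 5.4** The proof of Theorem 5.1 uses the two steps only through (6), (7) and (13). For a linear inner factor one may therefore take for $J_\beta$ a regularizing spectral filter of norm at most $1/\beta$. In the setting of [2] one then has $\varphi(\alpha)=\alpha^{\nu/2}$ and $\chi(\beta)=\beta^\nu$. With all rational powers in $\mathcal P$ and $\mathcal Q$, rule (17) attains the a priori exponent $\nu^2/(\nu+1)^2$ of [2] for rational $\nu$, and every smaller exponent for real $\nu$.

### 5.1 Uniform bounds

Let $M(s,t)$ be the set of all $\hat x\in C$ with $\|z_\alpha-\hat z\|\le\varphi_s(\alpha)$ and $\|x_\beta-\hat x\|\le\chi_t(\beta)$ for $\alpha,\beta\in(0,1]$. Its elements satisfy (7). We order $\Delta$ coordinatewise.

**THEOREM 5.5** *Let Assumption 2.1 hold and let $S\subset\Delta$ be totally ordered. There is a list of candidates, depending only on $S$ and $\delta$, for which (17) satisfies*
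$$\|x^\delta-\hat x\|\le112\,\delta^{st}$$
*whenever $(s,t)\in S$, $\hat x\in M(s,t)$, $\delta^{st}\le1/16$ and (2) holds.*

**Proof.** Let $L=\lceil\log_2(1/\delta)\rceil$. Round both coordinates of each point of $S$ down to a multiple of $1/L$, and discard points with a zero coordinate. The resulting points $(s',t')$ form a finite totally ordered set. List the candidates $(\varphi_{s'},2\chi_{t'})$ in increasing order of $(s',t')$.

Let $(s,t)$ and $\hat x$ be as in the statement. Then $stL\ge4$, so the rounded point $(s',t')$ was not discarded. Its candidate and all earlier ones are valid, by Lemma 4.1(a). Since $s't'\ge st-2/L$, we have $\delta^{s't'}\le4\delta^{st}\le1/4$. Lemma 4.2 and Lemma 2.4 with $m=2$ bound the error by $28\delta^{s't'}\le112\delta^{st}$. ∎

## 6 Lower Bounds

In this section a *method* is an arbitrary map $T:(0,1]\times Y\to X$. It may depend on $K$ and $F$. Its error at $\hat x$ is
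$$E_T(\hat x,\delta):=\sup\{\|T(\delta,y^\delta)-\hat x\|:\ \|KF(\hat x)-y^\delta\|\le\delta\}.$$

### 6.1 A linear example

Let $X=Y$ be the Hilbert sum of copies of $\mathbb R^2$, one for each pair $\sigma,\lambda\in\{1,\frac12,\frac14,\dots\}$. On the copy with index $(\sigma,\lambda)$ and orthonormal basis $e_1,e_2$, define linear maps by
$$Ke_1=e_1,\quad Ke_2=\sigma e_2,\qquad F(e_1+e_2)=e_1+e_2,\quad F(e_1-e_2)=\lambda(e_1-e_2). \tag{20}$$
Take $C=X$ and $x_0=0$. Both operators are self-adjoint, positive and injective, with norm $1$. Assumptions 2.1 and 2.2 hold for every $\hat x$, and so does the condition of [6] on $F'$.

If $Fx=\varphi(K^*K)v$ and $x=\chi(F)w$, put
$$\|x\|_{\varphi,\chi}:=\max\{\|v\|,\|w\|\}.$$
If there are no such $v,w$, put $\|x\|_{\varphi,\chi}=\infty$. This norm is countably subadditive. For $(\varphi_s,\chi_t)$ we write $\|x\|_{s,t}$.

A concave source function satisfies $\beta\chi(\lambda)/(\lambda+\beta)\le\chi(\beta)$. Hence $\|\hat x\|_{\varphi,\chi}\le1$ implies (8) with constants $1$, provided that $\chi$ is concave and that we use either the cut-off, or Tikhonov's method with concave $\varphi$. In these cases the following lower bounds apply to the classes of Section 5.

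**LEMMA 6.1** *For $\varphi,\chi,\delta$ as in Section 2.1 there are $a,b\in X$ with*
$$\|KF(a-b)\|\le\delta,\qquad\|a-b\|\ge\omega/6,\qquad\|a\|,\|b\|\le\omega,\qquad\|a-b\|_{\varphi,\chi}\le1 .$$
*If $(\varphi,\chi)=(\varphi_s,\chi_t)$, then in addition, for $(s',t')\in\Delta$,*
$$\|a\|_{s',t'}\le1\ \text{ whenever } t'\le t,\qquad \|b\|_{s',t'}\le1\ \text{ whenever } s'\le s. \tag{21}$$

**Proof.** Work in the copy with $\sqrt{\alpha_\delta}\le\sigma<2\sqrt{\alpha_\delta}$ and $\beta_\delta\le\lambda<2\beta_\delta$. Put
$$a:=\tfrac\varepsilon2F^{-1}e_1,\qquad b:=\tfrac\varepsilon2(e_1+e_2).$$
Then $Fb=b$ and $F(b-a)=\frac\varepsilon2e_2$. By (9), $\|KF(a-b)\|=\sigma\varepsilon/2\le\delta$.

For $k=1,2$ we have $1/(\sqrt2\lambda)\le\|F^{-1}e_k\|\le1/\lambda$. Therefore
$$\|a-b\|\ge\frac{\varepsilon}{4\sqrt2\,\beta_\delta}\ge\frac\omega6,\qquad\|a\|\le\frac\omega2,\qquad\|b\|\le\varepsilon\le\omega .$$
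On this copy, again by (9),
$$\|\varphi(K^*K)^{-1}\|=\frac1{\varphi(\sigma^2)}\le\frac1\varepsilon,\qquad\|\chi(F)^{-1}F^{-1}\|=\frac1{\lambda\chi(\lambda)}\le\frac1\varepsilon .$$
So $\|x\|_{\varphi,\chi}\le\|Fx\|/\varepsilon$ there, and this is at most $1$ for $x=a$, $x=b$ and $x=a-b$.

In the Hölder case, lowering $s$ or $t$ does not increase the norm of the corresponding source element. Moreover $Fa$ is fixed by $K$, so its source element is $Fa$ itself for every $s'$. Likewise $b$ is fixed by $F$, so its source element is $b$ for every $t'$. Since $\|Fa\|,\|b\|\le\varepsilon\le1$, (21) follows. ∎

**THEOREM 6.2** *Let $K,F$ be given by (20), let $T$ be any method, and let $\eta$ be any positive function with $\eta(\delta)\to0$ as $\delta\to0$.*

*(a) For all source functions $\varphi,\chi$ and all small $\delta$,*
$$\sup_{\|\hat x\|_{\varphi,\chi}\le1}E_T(\hat x,\delta)\ge\omega(\delta)/6 .$$
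*There is also a fixed $\hat x$ with $\|\hat x\|_{\varphi,\chi}\le1$ for which $E_T(\hat x,\delta)$ is not $O(\eta(\delta)\omega(\delta))$.*

*(b) If $(s_1,t_1),(s_2,t_2)\in\Delta$ with $s_1>s_2$ and $t_1<t_2$, then for all $\delta\le1$*
$$\max_{k=1,2}\ \sup_{\|\hat x\|_{s_k,t_k}\le1}E_T(\hat x,\delta)\ge\delta^{s_2t_1}/12 .$$

*(c) For each $(s,t)$ in a dense subset of $\Delta$, depending on $T$ and $\eta$, there is a fixed $\hat x$ with $\|\hat x\|_{s,t}\le1$ for which $E_T(\hat x,\delta)$ is not $O(\delta^{st-\eta(\delta)})$.*

**Proof.** The solutions $\pm(a-b)$ from Lemma 6.1 are both compatible with $y^\delta=0$. This gives the first claim of (a).

For (b), apply Lemma 6.1 with $(s,t)=(s_2,t_1)$. By (21), $\|a\|_{s_1,t_1}\le1$ and $\|b\|_{s_2,t_2}\le1$. Both are compatible with $y^\delta=KF(a+b)/2$, so the error at one of them is at least $\|a-b\|/2$.

The remaining claims use the following induction. At stage $n\ge1$, suppose that $h_1,\dots,h_{n-1}$ have been chosen, and denote their sum by $H_{n-1}$. We shall specify $\delta_n\le1/n$ and elements $a_n,b_n$, with $d_n:=\|a_n-b_n\|>0$, such that
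$$\|KF(a_n-b_n)\|\le\delta_n,\qquad \|a_n\|,\|b_n\|\le2^{-n}\min\{\delta_k,d_k/2\}\quad\forall k<n. \tag{22}$$
Put $y_n:=KF(H_{n-1}+\frac12(a_n+b_n))$, and choose $h_n\in\{a_n,b_n\}$ so that
$$\|T(\delta_n,y_n)-H_{n-1}-h_n\|\ge d_n/2 .$$
By (22), the series $\hat x:=\sum h_n$ converges, and $\|\hat x-H_n\|\le\min\{\delta_n/2,d_n/4\}$. As $\|KF\|\le1$, we get $\|KF\hat x-y_n\|\le\delta_n$. Hence
$$E_T(\hat x,\delta_n)\ge d_n/4\qquad\forall n. \tag{23}$$

For the second claim of (a), take $a,b$ from Lemma 6.1 at level $\delta_n$, and put $a_n=0$, $b_n=2^{-n}(a-b)$. Choose $\delta_n$ so small that (22) holds and $\eta(\delta_n)\le4^{-n}$. This is possible because $\|a\|,\|b\|\le\omega(\delta_n)$. Then $\|\hat x\|_{\varphi,\chi}\le1$, and by (23)
$$E_T(\hat x,\delta_n)\ge\frac{2^{-n}}{24}\,\omega(\delta_n)\ge\frac{2^n}{24}\,\eta(\delta_n)\,\omega(\delta_n).$$

For (c), we construct at the same time nested closed rectangles $Q_n$ with nonempty interior and sides parallel to the axes. We start from an arbitrary such $Q_0\subset\Delta$. Let $(s_n,t_n)$ be the centre of $Q_{n-1}$. There are rectangles $Q',Q''\subset Q_{n-1}$ and a number $g_n>0$ such that
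$$t\le t_n\ \text{ on }Q',\qquad s\le s_n\ \text{ on }Q'',\qquad st\ge s_nt_n+2g_n\ \text{ on }Q'\cup Q'' .$$
Indeed, take small rectangles whose upper right corners are the midpoints of the right side and of the top side of $Q_{n-1}$, respectively.

Take $a,b$ from Lemma 6.1 for $(s_n,t_n)$ at level $\delta_n$, and put $a_n=2^{-n}a$, $b_n=2^{-n}b$. Choose $\delta_n$ so small that (22) holds, $\eta(\delta_n)\le g_n$ and $\delta_n^{-g_n}\ge4^n$. Set $Q_n=Q'$ if $h_n=a_n$, and $Q_n=Q''$ otherwise.

Let $(s,t)\in\bigcap_n Q_n$. By (21), $\|h_n\|_{s,t}\le2^{-n}$ for all $n$, so $\|\hat x\|_{s,t}\le1$. By (23),
$$E_T(\hat x,\delta_n)\ge\frac{2^{-n}}{24}\,\delta_n^{s_nt_n}\ge\frac{2^{-n}}{24}\,\delta_n^{st-2g_n}\ge\frac{2^n}{24}\,\delta_n^{st-\eta(\delta_n)} .$$
Since $Q_0$ was arbitrary, such pairs $(s,t)$ are dense. ∎

**REMARK 6.3** Part (a) shows that the order in Theorem 5.1 is best possible in general, for the source functions described before Lemma 6.1. With $\eta(\delta)=\beta_\delta$ it shows that no method achieves $O(\psi^{-1}(\delta))$ at all such solutions when $x_0$ is fixed.

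In (b) we have $s_2t_1<\min\{s_1t_1,s_2t_2\}$. So, for the cut-off, Theorem 5.5 fails in this example for every set $S$ which is not totally ordered, whatever the constant. In particular, $\delta_0$ in Theorem 5.1 must in general depend on $\hat x$.

Part (c) shows that no method attains the endpoint $r=st$ of Corollary 5.2 for all real exponents, even up to powers of $\log(1/\delta)$.

### 6.2 An equation with no convergent method

By (7), every solution has smoothness $(\varphi,\chi)$ for some source functions. One might hope that Theorem 5.1(i), at least, remains true with $\mathcal P$ replaced by the set of all source functions. It does not: equation (1) need not be regularizable in the sense studied in [17].

**THEOREM 6.4** *Let $X$ be infinite dimensional and let $K:X\to Y$ be compact and injective. There is a Lipschitz continuous, strictly monotone $F:X\to X$ such that, for every method $T$, there is $\hat x\in X$ with $E_T(\hat x,\delta)\not\to0$ as $\delta\to0$.*

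**Proof.** Identify $X$ with the Hilbert sum of the spaces $X_n=\mathbb R\oplus\ell^2$, $n\ge1$. Let $c_n=2^{-n}$, and let $F$ act on each $X_n$ separately by
$$F(\tau,\xi):=\big(c_n^2\tau+c_n\|\xi\|,\ \xi\big).$$
Then $F(0)=0$, and $F$ is Lipschitz continuous with constant $\sqrt2$. For $x=(\tau,\xi)$ and $x'=(\tau',\xi')$ in $X_n$,
$$\begin{aligned}\langle F(x)-F(x'),x-x'\rangle&\ge c_n^2|\tau-\tau'|^2-c_n|\tau-\tau'|\,\|\xi-\xi'\|+\|\xi-\xi'\|^2\\&\ge\tfrac12\big(c_n^2|\tau-\tau'|^2+\|\xi-\xi'\|^2\big).\end{aligned}$$
So $F$ is strictly monotone.

Let $(e_j)$ be the unit vectors of $\ell^2$. In $X_n$ put $a_n=(1,0)$ and $b_{n,j}=(0,c_ne_j)$. Then $F(b_{n,j})-F(a_n)=(0,c_ne_j)$, which tends weakly to $0$ as $j\to\infty$. Since $K$ is compact,
$$KF(b_{n,j})\to KF(a_n)\qquad(j\to\infty). \tag{24}$$

Suppose that $E_T(x,\delta)\to0$ for every $x\in X$. Put $H_0=0$ and $n_1=1$. Given $n_k$ and $H_{k-1}\in\bigoplus_{n<n_k}X_n$, let $y_k:=KF(H_{k-1}+a_{n_k})$. Choose $\delta_k\le1/k$ with
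$$\|T(\delta_k,y_k)-H_{k-1}-a_{n_k}\|\le\tfrac12 . \tag{25}$$
Since $F$ acts on the summands separately, (24) provides $j$ such that $H_k:=H_{k-1}+b_{n_k,j}$ satisfies $\|KF(H_k)-y_k\|\le\delta_k/2$. Finally choose $n_{k+1}>n_k$ with
$$\sqrt2\,\|K\|\sum_{n\ge n_{k+1}}c_n\le\delta_k/2 .$$

The limit $\hat x:=\lim H_k$ exists and satisfies $\|KF(\hat x)-y_k\|\le\delta_k$ for all $k$. All $\tau$-coordinates of $\hat x$ vanish. By (25), the $\tau$-coordinate of $T(\delta_k,y_k)$ in $X_{n_k}$ is at least $1/2$. Hence $E_T(\hat x,\delta_k)\ge1/2$ for all $k$, a contradiction. ∎

## 7 Implementation of the Adaptive Rule

Fix an enumeration of the candidates (18). For given $\delta<1$ and $y^\delta$, the element $x^\delta$ of Theorem 5.1 is computed as follows.

#### Step I

- For each $(\alpha,\beta)\in\Gamma_\delta$, compute $z^\delta_\alpha=R_\alpha y^\delta$.
- Run (10) up to the index (12) to obtain $x^\delta_{\alpha,\beta}$.

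#### Step II

- Compute the mutual distances of the elements $x^\delta_{\alpha,\beta}$.
- Test the first $N=\lceil\log_2(1/\delta)\rceil$ candidates by (15).
- For each accepted candidate, find the centre $w_n$ and radius $r_n$ of its ball from (16).

#### Step III

- Set $x=x_0$.
- For $n=N,N-1,\dots,1$: if candidate $n$ is accepted and $\|x-w_n\|>r_n$, replace $x$ by $w_n+r_n(x-w_n)/\|x-w_n\|$.
- Return $x^\delta=x$.

Step I consists of $O(\log(1/\delta))$ linear problems and $O(\log^2(1/\delta))$ strongly monotone problems. Steps II and III need no further evaluation of $K$ or $F$. We make no claim that the total number of inner iterations is optimal.
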